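# A Short Proof of Noiseless Recovery for Separable Non-negative Matrix Factorization Using $\mathcal L_1$-Optimization

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Nagpal, Sharma, Garg and Kumar gave a linear program for separable non-negative matrix factorization $X=WH$. They showed that it recovers the basis $W$ when $X$ is noiseless, has distinct normalized columns, and the factorization rank is minimal. We give a shorter proof under the same assumptions. Its main step is one rank-one identity, which turns any non-trivial representation of a basis column into a separable factorization of smaller rank. The proof uses no convex geometry and no external result, and it covers the rounding step of the algorithm. The coefficient matrix returned is always exact, and it equals $H$ whenever $H$ is determined by $X$ and $W$. An example shows that no algorithm can avoid this last condition.

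**CCS Concepts:** Computing methodologies → Non-negative matrix factorization.

**Keywords:** separable NMF, linear programming, exact recovery

## 1 INTRODUCTION

Non-negative matrix factorization (NMF) writes a data matrix $X\in\mathbb R_+^{m\times n}$ as the product of a basis $W\in\mathbb R_+^{m\times r}$ and a coefficient matrix $H\in\mathbb R_+^{r\times n}$. The general problem is NP-hard [10]. It becomes tractable when the basis can be chosen among the columns of $X$ [1]. This condition is known as separability [3], and it arises in topic modeling and hyperspectral unmixing.

Several methods for separable NMF look for a non-negative matrix $C$ with few non-zero rows such that $X\approx XC$. Nagpal et al. [8] minimize the entrywise $\mathcal L_1$ error subject to a budget on the row maxima of $C$. Their main result, Theorem 3.1 of [8], says that this recovers the factorization of a noiseless matrix with distinct normalized columns, provided that $r$ is minimal.

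The substance of that theorem is that a basis column can be represented only by itself. The earlier arguments reviewed below either take this for granted or derive it from a separate statement about the cone or convex hull of the basis. We obtain it directly from the minimality of $r$, by removing one rank-one term from $WH$. Our contribution is this shorter proof, and it concerns the noiseless case only.

Section 2 fixes notation and reviews the earlier arguments. Section 3 states the algorithm and proves the theorem. Section 4 gives the example concerning $H$, and Section 5 concludes.

## 2 SEPARABLE NON-NEGATIVE MATRIX FACTORIZATION

Write $x_i$ for column $i$ of $X$ and $e_i$ for the $i$-th unit vector. Inequalities between vectors or matrices are entrywise.

The matrix $X\ge 0$ is *$r$-separable* if
$$X=WH,\qquad H\ge 0,\qquad W \text{ consists of } r \text{ of the columns of } X. \tag{1}$$
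These $r$ columns are the *anchors*. One often also requires $H$ to have an identity block in the anchor positions. This defines the same class of matrices, because those columns of $H$ can be overwritten by unit vectors.

We keep the two standing assumptions of [8].

**Assumption-1:** Every column of $X$ sums to one.

**Assumption-2:** The columns of $X$ are distinct.

Together they imply that no column of $X$ is a multiple of another.

### 2.1 Earlier Correctness Arguments

**$\ell_{1,\infty}$ relaxation:** Esser et al. [4, Section III-A] observe that normalization bounds the coefficients by one. They also observe that, once every anchor represents itself, the anchors alone contribute $r$ to the sum of the row maxima of $C$. We use both observations. Their argument is very brief, but it states the self-representation property without proof. That property can be supplied by the theory of vertices of polytopes [11, Chapter 2], which then carries the work.

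**Hottopixx:** Bittorf et al. [2, Appendix A] analyze a related linear program. They use quantitative lemmas about the distance from each anchor to the convex hull of the other anchors.

**Robustness analysis of Hottopixx:** The argument closest to ours is that of Gillis [5, Lemma 2.2], which Mizutani [7] also follows. Let $c$ be the column of $C$ belonging to anchor $j$, and let $h$ be row $j$ of $H$. Gillis splits $WHc$ into the contribution of anchor $j$ and the rest, and we borrow this splitting. Specialized to zero noise, his argument has four ingredients:

1. Each anchor has positive distance from the cone of the others. This is a hypothesis in [5], and in the present setting it must first be deduced from the minimality of $r$.
2. The entries of $c$ sum to one.
3. The entries $h_i$ with $i\neq j$ are bounded by some $\beta<1$.
4. The two-sided estimate $1\le hc\le c_j+\beta(1-c_j)$ holds, and forces $c_j=1$.

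Our proof keeps a qualitative form of the third ingredient. It replaces the other three by a sign check and identity (4) below. The estimates of [5] also tolerate noise, which ours does not address.

**$\mathcal L_1$-optimization:** Nagpal et al. [8] use three successive arguments by contradiction. They show that no anchor lies in the cone of the other anchors, that no anchor lies in the cone of the other columns, and that the anchors have diagonal entry one in $C$. Our proof has a single contradiction. The underlying operation, solving for a redundant anchor and substituting it back, is standard and appears in their Claim 1. Our closed form for it is an instance of the Sherman–Morrison formula [9], and we verify it directly.

## 3 SEPARABLE NMF USING $\mathcal L_1$ OPTIMIZATION

On a noiseless input, the program of [8] is
$$\min_{C\in\mathbb R_+^{n\times n},\ a\in\mathbb R_+^n}\ \|X-XC\|_{1,1}\qquad\text{subject to}\qquad c_{ij}\le a_i\ \ \forall i,j,\qquad \sum_{i=1}^n a_i\le r, \tag{2}$$
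where $\|\cdot\|_{1,1}$ is the sum of the absolute values of the entries.

> **Algorithm 1** (Nagpal et al. [8])
>
> **Input:** $X$ and $r$. **Output:** an index set $K$ and a matrix $C$.
>
> 1. Find an optimal solution $(C,a)$ of (2).
> 2. Let $K$ index the $r$ rows of $C$ with the largest sums.
> 3. Set the remaining rows of $C$ to zero.

### 3.1 Correctness in the Noiseless Case

The statement in [8] says that the selected rows of $C$ are the rows of $H$. When several coefficient matrices fit the same $X$ and $W$, this can only mean one of them (see Section 4). The statement below makes that explicit.

**THEOREM 3.1.** *Let $X=WH$ be as in (1). Suppose that $X$ satisfies Assumptions 1 and 2 and is not $(r-1)$-separable. Whichever optimal solution is found, Algorithm 1 returns the set $K$ of anchor indices. The rows of $C$ indexed by $K$, taken in the order of the columns of $W$, form a matrix $G\ge0$ with $X=WG$. In particular, $G=H$ whenever $H$ is the only non-negative solution of $X=WH$, for example when $W$ has rank $r$.*

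Number the columns so that $W=[x_1,\dots,x_r]$, and let $(C,a)$ be any optimal solution of (2). We show that $C$ reproduces $X$, and then that it represents each anchor by itself. The budget in (2) does the rest.

**Claim 1:** $XC=X$.

**Proof:** For all $j\le r$ and $l\le n$ we have $h_{jl}x_j\le x_l$, and summing entries gives $h_{jl}\le1$. Hence $H$ padded with $n-r$ zero rows, together with the vector $e_1+\dots+e_r$, is feasible for (2). Its objective value is zero, so the optimal value is zero. ∎

**Claim 2:** For each $j\le r$, column $j$ of $C$ is $e_j$.

**Proof:** Let $c$ be column $j$ of $C$, and let $h$ be row $j$ of $H$. Write
$$X=x_jh+Y,\qquad Y=W_{-j}H_{-j}\ge0, \tag{3}$$
where $W_{-j}$ omits column $j$ of $W$ and $H_{-j}$ omits row $j$ of $H$. Since $Xc=x_j$, multiplying (3) by $c$ gives $Yc=\lambda x_j$ with $\lambda=1-hc$. Here $\lambda\ge0$, because $Yc\ge0$. If $\lambda>0$, then
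$$X=Y+\frac{Yc}{\lambda}\,h=W_{-j}\Big[H_{-j}\Big(I+\frac{ch}{\lambda}\Big)\Big]. \tag{4}$$
The bracket is non-negative, so $X$ would be $(r-1)$-separable. Therefore $Yc=0$.

For $i\ne j$, column $i$ of $Y$ is non-negative, and it is non-zero because $x_i$ is not a multiple of $x_j$. So $Yc=0$ forces $c_i=0$ for all $i\ne j$. Then $Xc=x_j$ gives $c=e_j$. ∎

By Claim 2, $a_j\ge c_{jj}=1$ for all $j\le r$. Since $\sum_i a_i\le r$, all other $a_i$ are zero, and so are the corresponding rows of $C$. The first $r$ rows of $C$ thus have sum at least one, and the others have sum zero. The algorithm therefore selects $K=\{1,\dots,r\}$ and leaves $C$ unchanged. With $G$ the first $r$ rows of $C$, Claim 1 reads $X=WG$. This proves the theorem. ∎

## 4 AN EXAMPLE WITH SEVERAL COEFFICIENT MATRICES

This section is not needed for the proof. It shows that the conclusion about $H$ cannot be strengthened. Take $r=4$ and
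$$X=\frac14\begin{bmatrix}2&2&0&0&1\\0&0&2&2&1\\2&0&2&0&1\\0&2&0&2&1\end{bmatrix},\qquad W=[x_1,x_2,x_3,x_4].$$
Assumptions 1 and 2 hold. For $j\le4$, no other column has its support inside that of $x_j$. So every separable factorization uses $x_j$, and $X$ is not $3$-separable. However,
$$x_5=\tfrac12(x_1+x_4)=\tfrac12(x_2+x_3).$$
Two different matrices $H$ therefore satisfy the hypotheses with the same $X$ and $W$. An algorithm that sees only $X$ and $r$ cannot tell which one generated the data.

In general, the proof of Claim 1 applies to every $G\ge0$ with $X=WG$, so each such $G$ comes from an optimal solution of (2). Under the hypotheses of Theorem 3.1, the possible outputs of Algorithm 1 are thus exactly the non-negative solutions of $X=WG$.

## 5 CONCLUSIONS AND FUTURE WORK

For noiseless data with distinct normalized columns and minimal $r$, the correctness of Algorithm 1 follows from identity (4) and a count of the budget. The proof uses normalization only to bound $H$ by one and to exclude proportional columns. It therefore applies unchanged if the columns have unit $\ell_p$ norm, for any $1\le p\le\infty$. It also applies if the objective in (2) is replaced by any other norm of $X-XC$.

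Noise bounds are known for closely related programs [5, 6, 7]. It would be interesting to know whether a perturbed form of (4) also shortens those analyses.
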